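# Efficiency Bounds for Isotonized Linear Combinations of Order Statistics with Signed Weights

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Leurgans (1979) estimates a monotone regression function by the slope of a greatest convex minorant built from linear combinations of order statistics with non-negative weights. We ask how much can be gained from weights of both signs, which allow full efficiency to be approached in the location problem. The design is equally spaced, the weight function is fixed, smooth and trimmed, and the errors are independent with a common smooth positive density of finite Fisher information.

A necessary and sufficient condition is given for the limit theorem to hold at every increasing function with a non-zero derivative of some order. When the condition fails, the estimator is inconsistent at some smooth increasing function. We deduce a lower bound on the variance constant. Signed weights can improve on all non-negative weights if and only if the ratio of the density quantile function to its least concave majorant is not unimodal. For Student errors no improvement is possible. The limit on efficiency is 0.878 in the Cauchy case and is at most $3\nu$ with $\nu$ degrees of freedom. For certain other error distributions, signed weights reduce the variance constant by an arbitrarily large factor.

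**AMS Subject Classifications:** 62G08, 62G20, 62G30, 62G35.

**Key Words:** Isotonic estimation, L-estimators, efficiency bounds, Cauchy mean value property.

## SIGNIFICANCE AND EXPLANATION

When measurement errors are occasionally very large, it is sensible to sort the observations and average them with unequal weights. For estimating a single constant under heavy-tailed errors, the best weights are negative on the outer observations.

Weighted averages can also be used to estimate an increasing curve. The method then compares blocks of every length, including blocks over which the curve rises a great deal. With negative weights, a steep rise far from the point of interest can be read as a fall, and the resulting error does not disappear in large samples.

This paper identifies the weights for which this cannot happen and bounds their accuracy. For Student's errors, safe weights cannot improve on non-negative ones. For many mixtures of normal errors they can.

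## 1. Introduction

Suppose that $X_{ni}=\mu(i/n)+\varepsilon_i$ is observed for $1\le i\le n$, where $\mu$ is a non-decreasing real function on $[0,1]$ and the errors are independent with distribution function $F$. The value of $\mu$ at a fixed $s\in(0,1)$ is to be estimated.

Leurgans (1979, Corollary 3; see also Leurgans (1982)) replaces the cumulative sums which define the isotonized mean by sums of order statistics weighted by a function $J$. If the first non-zero derivative of $\mu$ at $s$ has order $N$, the error of this estimator is asymptotically $(\sigma^2(J)/n)^{N/(2N+1)}$ times a random variable whose law does not involve $J$. Here $\sigma^2(J)$ is the asymptotic variance of the corresponding location estimator. Thus relative efficiencies in the isotonic problem agree with those in the location problem.

That result requires $J\ge0$. However, the efficient weight function for location is proportional to $-(\log f)''\circ F^{-1}$, where $f=F'$ (Chernoff, Gastwirth and Johns (1967)). It is non-negative only when $f$ is log-concave. This paper determines how far the sign restriction can be relaxed and when relaxing it reduces the variance.

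Section 2 states three general theorems. Section 3 applies them to particular error distributions, and section 4 proves them. Related work is discussed in section 5.

## 2. The General Theorems

Throughout, $f$ is positive and twice continuously differentiable, $f'$ is bounded, and the Fisher information $I=\int (f')^2/f$ is finite. Write $Q_H$ for the quantile function of a distribution $H$, and put $Q=Q_F$. The norm and inner product of $L^2(0,1)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The density quantile function $q=f\circ Q$ satisfies
$$q(0)=q(1)=0,\qquad q'=(\log f)'\circ Q,\qquad \|q'\|^2=I .$$

A *weight function* is a continuously differentiable $J$ with compact support in $(0,1)$ and $\int J=1$. It may take negative values. Put
$$K(u)=\int_0^uJ,\qquad \theta(H)=\int_0^1JQ_H,\qquad \chi(x)=\int_0^xJ(F(y))\,dy,\qquad \sigma^2(J)=\operatorname{Var}\chi(\varepsilon_1).$$

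Two elementary facts will be used repeatedly. If $Y\sim H$ and $Y'\sim H'$, Fubini's theorem gives
$$\theta(H')-\theta(H)=\int [K(H)-K(H')]\,dx,\qquad |\theta(H')-\theta(H)|\le \|J\|_\infty E|Y'-Y|. \tag{1}$$
Next, $\psi=\chi\circ Q-E\chi(\varepsilon_1)$ is bounded and satisfies $\psi'=J/q$ and $\|\psi\|=\sigma(J)$. Hence, whenever $qr$ is absolutely continuous on $[0,1]$ and vanishes at both ends,
$$\Big|\int Jr\Big|=|\langle (qr)',\psi\rangle|\le\sigma(J)\,\|(qr)'\|. \tag{2}$$

To define the estimator, let $k_n=\lceil ns\rceil$. The *weighted sum* of a block of $\ell$ observations is $\sum_j J(j/(\ell+1))X_{(j)}$, where the $X_{(j)}$ are the order statistics of the block. Let $S_n(\ell)$ be the weighted sum for the indices $k_n+1,\dots,k_n+\ell$. Let $S_n(-\ell)$ be minus the weighted sum for the indices $k_n-\ell+1,\dots,k_n$, and let $S_n(0)=0$. Then
$$\mu_n(s)=\operatorname{slogcom}(0)\{(\ell,S_n(\ell)):-k_n\le \ell\le n-k_n\}-\theta(F),$$
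where $\operatorname{slogcom}(0)$ is the left slope at $0$ of the greatest convex minorant. This is the estimator of Leurgans, except that the constant $\theta(F)$ is subtracted instead of being assumed to vanish.

For a distribution $G$ with bounded support, put $b(G)=\theta(F*G)-\theta(F)$. This is the level which a long block reports when the values of $\mu$ on it have distribution $G$.

**Condition 1 (Internality).** For every $G$ with bounded support, $b(G)$ lies in the smallest closed interval carrying $G$.

If this holds, $J$ is called *internal* for $F$. Call a distribution of bounded support *one-signed* if it is carried by $[0,\infty)$ or by $(-\infty,0]$, and for such a $G$ put $\Delta_G=|Q_{F*G}-Q|$. Since $\theta$ is translation equivariant, Condition 1 is equivalent to
$$\int J\Delta_G\ge0\quad\text{for every one-signed }G. \tag{3}$$
In particular, non-negative weight functions are internal.

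**Theorem 2.1.** *Fix $s$, $F$ and a weight function $J$.*

(a) *Suppose $J$ is internal for $F$. If $\mu$ is non-decreasing and $\mu(t)-\mu(s)\sim a(t-s)^N$ as $t\to s$, with $a>0$ and $N$ an odd positive integer, then*
$$n^{\frac N{2N+1}}\Big[\frac{N+1}{a\,\sigma^{2N}(J)}\Big]^{\frac1{2N+1}}(\mu_n(s)-\mu(s))\xrightarrow{d}\operatorname{slogcom}(0)\{(t,W(t)+|t|^{N+1}):t\in\mathbb R\},$$
*where $W$ is a two-sided standard Wiener process.*

(b) *Suppose $J$ is not internal for $F$. Then there are $\gamma>0$ and an infinitely differentiable $\mu$ with $\mu'>0$ such that $P\{|\mu_n(s)-\mu(s)|>\gamma\}\to1$.*

The best variance constant available to the method is therefore
$$V(F)=\inf\{\sigma^2(J):J\text{ is internal for }F\}.$$
If $F$ is symmetric, symmetrizing $J$ preserves (3) and does not increase $\sigma(J)$. In that case the infimum may be restricted to weights with $\theta(F)=0$.

A function on $(0,1)$ is called *unimodal* if it is non-decreasing on $(0,u_0]$ and non-increasing on $[u_0,1)$ for some $u_0\in(0,1)$. The next theorem is the lower bound. Its second part shows that two fixed regression functions suffice to enforce the bound, to any prescribed accuracy, against all weight functions at once.

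**Theorem 2.2.** *Let $p\ge q$ be absolutely continuous on $[0,1]$, with $p(0)=p(1)=0$, $\|p'\|<\infty$ and $q/p$ unimodal.*

(a) *$V(F)\ge\|p'\|^{-2}$.*

(b) *Suppose also that $p/q$ is bounded, and let $0<\sigma_0<\|p'\|^{-1}$. There are two infinitely differentiable regression functions with positive derivatives, depending only on $F,p,s,\sigma_0$, such that every weight function with $\sigma(J)\le\sigma_0$ satisfies $P\{|\mu_n(s)-\mu(s)|>1\}\to1$ for at least one of them.*

Let $\hat q$ be the least concave majorant of $q$, and put $I^*=\|\hat q'\|^2$. Feng, Kao, Xu and Samworth (2024) show that $1/I^*$ is the smallest variance constant of an M-estimator with convex loss.

**Theorem 2.3.** *The infimum of $\sigma^2(J)$ over non-negative weight functions is $1/I^*$, and*
$$1/I\le V(F)\le 1/I^*.$$
*Moreover, $V(F)=1/I^*$ if and only if $q/\hat q$ is unimodal.*

Negative weights can be safe because the values of $\Delta_G$ at different levels are comparable, uniformly in $G$.

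**Lemma 2.4.** *Let $A\subset(0,1)$ be a compact interval. There is a constant $C$ such that, for all one-signed $G$ and all $u,v\in A$,*
$$\min(\Delta_G(u),1)\le C\Delta_G(v).$$
*If $G$ is carried by $[0,\infty)$ and $u\le v$, or by $(-\infty,0]$ and $u\ge v$, then $\Delta_G(u)\le C\Delta_G(v)$. The constant depends only on upper bounds for $f$ and for the length of $Q(A)$, and on a lower bound $c>0$ for $f$ within distance $1$ of $Q(A)$.*

**Proof:** By reflection, suppose $g\sim G$ is non-negative. Put $H=F*G$ and $D=F-H$, so that $D(x)=E[F(x)-F(x-g)]$. Then $D\ge c\,E\min(g,1)$ on $Q(A)$, and $D\le\max(1,\|f\|_\infty)E\min(g,1)$ everywhere. For $x=Q(u)$ we have $H(x+\Delta_G(u))=F(x)$, whence
$$D(x)\le\|f\|_\infty\Delta_G(u),\qquad F(x+\Delta_G(u))-F(x)=D(x+\Delta_G(u)). \tag{4}$$
The first relation bounds $\Delta_G$ below on $A$ by a positive multiple of $E\min(g,1)$. The second bounds $\min(\Delta_G,1)$ above by such a multiple. This proves the first assertion.

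For the second, only the case $\Delta_G(u)>1$ remains. Then $1\le C\Delta_G(v)$, and monotonicity of $Q_H$ gives $\Delta_G(u)\le\Delta_G(v)+Q(v)-Q(u)$. Enlarging $C$ completes the proof. □

## 3. Applications of the Theorems

### Example 1: Unknown error distribution

If one weight function has to serve for every $F$, the sign restriction cannot be weakened.

**Corollary 1.** *A weight function is internal for every $F$ satisfying the assumptions of section 2 if and only if it is non-negative.*

**Proof:** Suppose $J(v)<0$. Let $F_0$ put masses $v$ and $1-v$ at $0$ and $1$, and let $G$ put masses $1-t$ and $t$ there. By (1), as $t\downarrow0$,
$$\theta(F_0*G)-\theta(F_0)=K(v)-K(v-vt)+1-K(1-(1-v)t)=tvJ(v)+o(t).$$
Fix $t$ making this negative. By (1) it stays negative when $F_0$ is convolved with a centered normal distribution of small variance. □

### Example 2: Heavy tails

In the location problem, $\sigma^2(J)$ can be brought arbitrarily close to $1/I$. Thus $1/(IV(F))$ measures the efficiency which survives isotonization.

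**Corollary 2.**

(a) *If $(\log f)''>0$ on a half-line, then $V(F)>1/I$.*

(b) *If $(\log f)''$ is negative on a bounded interval $(x_1,x_2)$ and positive outside its closure, then $V(F)=1/I^*$.*

(c) *For Student's distribution with $\nu>0$ degrees of freedom, $V(F)=1/I^*$ and $I^*/I\le3\nu$. The conclusion of Theorem 2.2(b) holds for every $\sigma_0^2<1/I^*$. For the standard Cauchy distribution, $V(F)\approx2.277$ while $1/I=2$.*

**Proof:** (a) By reflection, assume that $q'$ is strictly increasing on some $(0,v_0)$. It is positive there, so $\int_0^v(q')^2<q(v)q'(v)$ for $v<v_0$. Take a smooth $w\ge0$, not identically zero, with compact support in $(0,v_0)$. Put $r(u)=\int_u^1w$ and $p=q(1+tr)$. For $t>0$ this $p$ satisfies the hypotheses of Theorem 2.2. The derivative of $\|p'\|^2$ at $t=0$ is
$$2\langle q',(qr)'\rangle=2\int w(v)\Big[\int_0^v(q')^2-q(v)q'(v)\Big]dv<0 .$$
Hence $\|p'\|^2<I$ for small $t$.

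(b) The function $uq'(u)-q(u)$ starts from $0$, increases up to $F(x_1)$, and decreases up to $F(x_2)$. It is negative on $[F(x_2),1)$, where $q'<0$. So $q(u)/u$ increases up to a point $u_1\in(F(x_1),F(x_2))$ and then decreases. In the same way $q(u)/(1-u)$ has a single peak $u_2$ in that interval. Since $q'(u_1)>0>q'(u_2)$, we have $u_1<u_2$.

It follows that $\hat q$ is linear on $[0,u_1]$ and on $[u_2,1]$, and equals $q$ between them. Thus $q/\hat q$ increases to $1$, stays there, and then decreases. Theorem 2.3 applies.

(c) Rescale so that $f(x)=c(1+x^2)^{-(\nu+1)/2}$. Part (b) applies with $x_2=-x_1=1$, and $I=\nu(\nu+1)/(\nu+3)$. For $x\ge0$,
$$1-F(x)\ge c\int_x^\infty y(1+y^2)^{-(\nu+2)/2}dy\ge f(x)/\nu .$$
Therefore $\hat q(u)\le\nu\min(u,1-u)$ and $|\hat q'|\le\nu$. This gives $I^*\le\nu^2$ and $I^*/I\le3\nu$.

For $j\ge1$, the function $p_j=\min(\hat q,jq)$ satisfies the hypotheses of Theorem 2.2(b). Since $Ff'/f^2\to(\nu+1)/\nu$ at $-\infty$, symmetry gives $|q'(u)|\le Cq(u)/\min(u,1-u)$. So $j|q'|\le C\nu$ wherever $jq\le\hat q$. Bounded convergence now gives $\|p_j'\|^2\to I^*$.

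For the Cauchy distribution $q(u)=\sin^2(\pi u)/\pi$, and $z=\pi u_1\approx1.1656$ solves $\tan z=2z$. Hence
$$I^*=\frac{2z}{\pi}\sin^22z+\frac12-\frac z\pi+\frac{\sin4z}{4\pi}\approx0.4391 .\qquad\square$$

### Example 3: Light tails

**Corollary 3.**

(a) *If $(\log f)''<0$ outside a compact set and $f$ is not log-concave, then $V(F)<1/I^*$.*

(b) *There is a $\beta_0>1$ such that $V(F)=1/I<1/I^*$ for the equal mixture of $N(-\beta,1)$ and $N(\beta,1)$ whenever $1<\beta<\beta_0$.*

Part (a) covers every finite normal mixture which is not log-concave, because one component dominates in each tail.

**Proof:** (a) Suppose $q/\hat q$ is unimodal. The set where it equals $1$ is an interval, which is not empty because $\hat q$ is not linear. If its left endpoint $u_1$ were positive, $\hat q$ would be linear on $[0,u_1]$ and $q(u)/u$ would be non-decreasing there. This contradicts the strict concavity of $q$ near $0$. Likewise the right endpoint is $1$. Hence $q$ is concave and $f$ is log-concave, a contradiction.

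(b) Let $1<\beta\le2$. The function $h=-(\log f)''=1-\beta^2\operatorname{sech}^2\beta x$ is negative at $0$. It is at least $1-\beta^2$ everywhere, and at least $1/2$ for $|x|\ge1$. Take a smooth even $\zeta$ of compact support, with $0\le\zeta\le1$ and $\zeta=1$ on $[-2,2]$. Define $J_j(F(x))=\zeta(x/j)h(x)$ for $j\ge1$.

Let $G$ be carried by $[0,\infty)$, and let $\delta$ be the minimum of $\Delta_G$ on $[F(1),F(2)]$. Lemma 2.4 gives
$$\int J_j\Delta_G\ge\big[\tfrac12(F(2)-F(1))-C(\beta^2-1)\big]\delta ,$$
with $C$ independent of $\beta$, $j$ and $G$. The bracket is positive for $\beta$ near $1$. The other sign of $G$ follows by symmetry, so (3) holds.

By dominated convergence, $\int J_j\to I$ and $\int_0^x\zeta(y/j)h(y)\,dy\to-f'(x)/f(x)$ in $L^2(F)$. The normalized weights therefore have variance constants tending to $1/I$. The strict inequality follows from (a). □

### Example 4: A density with a narrow notch

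**Corollary 4.** *For every $\epsilon>0$ there is a symmetric $F$, satisfying the assumptions of section 2, for which every non-negative weight function has $\sigma^2(J)\ge1$ and yet $V(F)<\epsilon$.*

**Proof:** Let $F_0$ be the logistic distribution. Its density satisfies $|(\log f_0)'|\le1$ and $f_0\le f_0(0)=1/4$. For small $\kappa>0$ put $w=\kappa^2$ and $x_1=(1+\kappa)w$. Choose a smooth even $\omega$ with $\kappa\le\omega\le1$, equal to $\kappa$ on $[-w,w]$ and to $1$ outside $[-x_1,x_1]$. Let $f=c\,\omega f_0$, where $c=1+O(\kappa^2)$ is the normalizing constant.

We have $f\le\min(F,1-F)$. This is inherited from the logistic distribution for $|x|\ge x_1$, and holds for $|x|<x_1$ because $F$ is close to $1/2$ there. Hence $|\hat q'|\le1$ and $I^*\le1$, which proves the first claim.

Define $J(F(x))=A(x)-B(x)$, where $A$ and $B$ are smooth, even and non-negative, and

- $A$ is supported on $\kappa\le|x|\le2\kappa$, with $\int A=1$;
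- $B$ is supported on $[-w,w]$, with $B\le(1-\lambda\kappa)/(2w)$ and $\int B\ge1-2\lambda\kappa$.

The absolute constant $\lambda$ is chosen below. Then $\int J=1/4+O(\kappa)$. The function $\int_0^x(A-B)$ is at most $1/2$ in absolute value, and at most $\lambda\kappa$ in absolute value for $|x|>2\kappa$. After normalization, therefore, $\sigma^2(J)=O(\kappa)$.

It remains to verify (3). By symmetry, let $g\sim G$ be non-negative. Put $H=F*G$, $D=F-H$, $\Delta=\Delta_G$ and $d=E[F_0(0)-F_0(-g)]$. The constants implied below are absolute and do not involve $\lambda$.

The bound on $(\log f_0)'$ gives $D(x)\le ce^{|x|}d$ for all $x$. Suppose $\kappa\le|x|\le2\kappa$. If $[x-g,x]$ meets $[-x_1,x_1]$, it contains $[x_1,\kappa]$. So the notch removes only a fraction $O(\kappa)$ of its logistic mass, and $D(x)\ge(1-O(\kappa))d$. By the first relation in (4), the positive contribution to $\int J\Delta$ satisfies
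$$P:=\int A(x)\Delta(F(x))f(x)\,dx\ge(1-O(\kappa))d .$$

Next, $\Delta_1:=\Delta(F(x_1))$ is $O(P)$. If $\Delta_1\le1$, the second relation in (4) gives $\Delta_1=O(d)$. If $\Delta_1>1$, then $\Delta(F(x))\ge\Delta_1-2\kappa\ge\Delta_1/2$ on $[\kappa,2\kappa]$, which gives the same conclusion.

Let $U=F([-w,w])$, an interval of length at most $\kappa w$. The integral $\int_U\Delta$ is the area of the region $\{(x,u):u\in U,\ H(x)<u\le F(x)\}$. Splitting this region at $x=x_1$,
$$\int_U\Delta\le\int_{-w}^{x_1}D(x)\,dx+\kappa w\Delta_1\le2w(1+O(\kappa))P .$$
The negative contribution to $\int J\Delta$ is thus at most $(1-\lambda\kappa)(1+O(\kappa))P$. This is at most $P$ once $\lambda$ is large enough. □

## 4. Proofs of the Theorems

### Proof of Theorem 2.1

Put $U_n(\ell)=S_n(\ell)-\ell(\mu(s)+\theta(F))$. Then $\mu_n(s)-\mu(s)$ is the left slope at $0$ of the greatest convex minorant of $U_n$. The bounds are written for $\ell>0$. Those for $\ell<0$ are obtained in the same way, and the two sides are independent.

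Let $g_i=\mu((k_n+i)/n)-\mu(s)$, and let $G_\ell$ be the empirical distribution of $g_1,\dots,g_\ell$. Write
$$U_n(\ell)=\ell\, b(G_\ell)+R_\ell .$$
Steps 1 and 2 treat the two terms. Steps 3 and 4 prove (a) and (b).

**Step 1.** Let $g\sim G$ and $H=F*G$. Then $\sup|F-H|\le\|f\|_\infty E|g|$ and $\int|F-H|\le E|g|$. Also $F-H=f\,Eg+O(Eg^2)$ uniformly. Expanding $K$ in (1) and using $\int J(F)f=1$ gives
$$b(G)=Eg+O(Eg^2), \tag{5}$$
with a constant depending only on $F$ and $J$.

If $J$ is internal, the value of $b$ at the law of $\max(g,\eta)$ is at least $\eta$. Hence (1) gives, for every $\eta$,
$$b(G)\ge\eta-\|J\|_\infty E(\eta-g)_+ . \tag{6}$$
Inequality (6) and its mirror image are the only uses of Condition 1.

**Step 2.** Relabel the errors to the right of $k_n$ as the initial terms of an infinite independent sequence $\varepsilon_1,\varepsilon_2,\dots$, and put $Y_i=g_i+\varepsilon_i$. Let $\hat H_\ell$ be the empirical distribution function of $Y_1,\dots,Y_\ell$. Put $H_\ell=F*G_\ell$ and $D_\ell=\ell\sup|\hat H_\ell-H_\ell|$.

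The sequence $D_\ell$ is a submartingale. Symmetrization bounds $ED_\ell^2$ by four times the expected squared maximum modulus of a simple random walk of length $\ell$. Two applications of Doob's inequality give $E\max_{j\le\ell}D_j^2\le64\ell$. Summing over dyadic blocks, for $L\ge2$ and $\eta>0$,
$$P\{D_\ell>\eta\ell\text{ for some }\ell\ge L\}\le\frac{C}{\eta^2L},\qquad E\max_{\ell\le L}\frac{D_\ell^2}{\ell}\le C\log L. \tag{7}$$

Choose $\alpha$ so that $J$ is supported in $(\alpha,1-\alpha)$. The sample quantiles of $\varepsilon_1,\dots,\varepsilon_\ell$ at levels $\alpha$ and $1-\alpha$ are almost surely bounded in $\ell$, and $|g_i|\le\mu(1)-\mu(0)$. So there is a finite random variable $\Xi\ge1$, not depending on $n$, such that all quantiles of $F$, $H_\ell$ and $\hat H_\ell$ at levels in $[\alpha,1-\alpha]$ lie in $[-\Xi,\Xi]$.

The coefficients $J(j/(\ell+1))$ and $\ell\int_{(j-1)/\ell}^{j/\ell}J$ differ by $O(1/\ell)$, and both vanish unless $|Y_{(j)}|\le\Xi$. By (1),
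$$R_\ell=\ell\int_{-\Xi}^{\Xi}[K(H_\ell)-K(\hat H_\ell)]\,dx+O(\Xi).$$
It follows that
$$|R_\ell|\le C\,\Xi\,(1+D_\ell). \tag{8}$$
Expanding $K$ about $H_\ell$, and then replacing $J(H_\ell)$ by $J(F)$, gives the finer statement
$$R_\ell=\sum_{i\le\ell}[\chi(Y_i)-E\chi(Y_i)]+O\Big(\Xi\Big[1+\frac{D_\ell^2}{\ell}+D_\ell\max_{i\le\ell}|g_i|\Big]\Big). \tag{9}$$

**Step 3.** Assume the hypotheses of (a). Put $m=n^{2N/(2N+1)}$ and $Z_n(t)=m^{-1/2}U_n(mt)$, with linear interpolation.

Fix $c>0$. For $i\le cm$ we have $g_i=O(m^{-1/2})$. By (5), $m^{-1/2}\ell\, b(G_\ell)-a(\ell/m)^{N+1}/(N+1)$ tends to zero uniformly for $\ell\le cm$. By Step 2, the remainder in (9) is $O_p(\log m)$ uniformly on this range. Since $\chi$ is Lipschitz, Kolmogorov's inequality allows $Y_i$ to be replaced by $\varepsilon_i$ in (9) at a cost $O_p(1)$. Donsker's theorem now shows that $Z_n$ converges weakly on compact intervals to
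$$Z(t)=\sigma(J)W(t)+\frac{a}{N+1}|t|^{N+1}.$$

To control distant points, fix a real $y$ and apply (6) with $\eta=(|y|+2)m^{-1/2}$. By monotonicity and the local behavior of $\mu$, only $O(m)$ of the $g_i$ are below $\eta$. Hence, for all large $n$ and all $\ell>0$,
$$m^{-1/2}\ell\, b(G_\ell)\ge(|y|+2)\,\ell/m-C_y .$$
By (7) and (8), for any $\xi\ge1$,
$$\limsup_nP\{m^{-1/2}|R_\ell|>\ell/m\text{ for some }\ell\ge cm\}\le P\{\Xi>\xi\}+C\xi^2/c .$$
Together with the corresponding bounds on the left, these give
$$\lim_{c\to\infty}\limsup_nP\{Z_n(t)-yt\le0\text{ for some }|t|\ge c\}=0 .$$
Therefore the minima of $Z_n(t)-yt$ over $t\le0$ and over $t\ge0$ converge jointly in distribution to those of $Z(t)-yt$.

The event $m^{1/2}(\mu_n(s)-\mu(s))>y$ occurs exactly when the first minimum is smaller than the second. For $Z$, both minima are almost surely negative, so they can be equal only if the slope at $0$ of the convex minorant of $Z$ is $y$. This has probability zero except for countably many $y$. Thus $m^{1/2}(\mu_n(s)-\mu(s))$ converges in distribution to that slope, and Brownian scaling gives (a).

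**Step 4.** Now let $J$ be any weight function and let $\mu$ be continuous. Let $\Gamma_t$ be the law of $\mu(\tau)-\mu(s)$ for $\tau$ uniform between $s$ and $t$, and put $z(t)=(t-s)b(\Gamma_t)$. By (1) and (8),
$$\max_\ell|U_n(\ell)/n-z((k_n+\ell)/n)|\to0$$
in probability. Also
$$\mu_n(s)-\mu(s)=\max_{i<0}\min_{j\ge0}\frac{U_n(j)-U_n(i)}{j-i}.$$
Taking $j=n-k_n$ and noting that $j-i\le n$, we obtain for $\gamma>0$:
$$\text{if }\ \min_{t\le s}z(t)-z(1)>\gamma,\ \text{ then }\ P\{\mu_n(s)-\mu(s)<-\gamma\}\to1. \tag{10}$$
Taking $i=-k_n$ shows similarly that $\min_{t\ge s}z(t)-z(0)>\gamma$ implies $P\{\mu_n(s)-\mu(s)>\gamma\}\to1$.

Suppose (3) fails for some $G$ on $[0,\infty)$, so that $b(G)<0$. Given $\delta>0$, choose a smooth $\mu$ with $\mu'>0$, $\mu(s)=0$, $|\mu|\le\delta$ on $[0,s]$, and
$$\int_0^1|\mu(s+(1-s)v)-Q_G(v)|\,dv\le\delta .$$
By (1), $|z(t)|\le\|J\|_\infty\delta$ for $t\le s$, and $z(1)\le(1-s)(b(G)+\|J\|_\infty\delta)$. For small $\delta$, (10) gives (b). The case of $G$ on $(-\infty,0]$ is symmetric. □

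### Proof of Theorem 2.2

Put $\rho=p/q\ge1$, and let $u_0$ be a mode of $q/p$. Write
$$\rho=\rho(u_0)+r_-+r_+,$$
where $r_-$ is non-increasing and vanishes on $[u_0,1)$, and $r_+$ is non-decreasing and vanishes on $(0,u_0]$.

**Step 1.** Let $J$ be internal. If $G$ has masses $v$ and $1-v$ at $0$ and $M$, then $\Delta_G(u)/M\to1\{u>v\}$ boundedly for $u\ne v$ as $M\to\infty$. Hence (3) gives $K(v)\le1$. Masses $v$ and $1-v$ at $-M$ and $0$ give $K(v)\ge0$. Integrating by parts,
$$\int J\rho=\rho(u_0)+\int K\,d(-r_-)+\int(1-K)\,dr_+\ge1 .$$
By (2), $\sigma(J)\|p'\|\ge1$. This proves (a).

**Step 2.** Part (b) requires approximations which are uniform in $J$. By (2), the appropriate norm is $r\mapsto\|(qr)'\|$.

Let $G$ be the law of $g(U)$, where $U$ is uniform on $[0,1]$ and $g$ is smooth with $g'>0$. Put $H=F*G$ and $x=Q_H(u)$. For $0\le v_1<v_2\le1$,
$$\frac1{Q_H'(u)}=\int_0^1f(x-g(v))\,dv\ge\frac{F(x-g(v_1))-F(x-g(v_2))}{\max_{[v_1,v_2]}g'} . \tag{11}$$

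Let $q^\#(u)$ be the supremum of the averages of $|q'|$ over intervals containing $u$. By the Hardy–Littlewood maximal theorem, $q^\#\in L^2$. The interval $B=[x-g(1),x-g(0)]$ contains $Q(u)$. Writing $|B|$ for its length and $\pi_B$ for its probability under $F$,
$$q(u)\le\frac{\pi_B}{|B|}+\int_B|f'|\le\pi_B\Big(\frac1{|B|}+q^\#(u)\Big).$$
Taking $v_1=0$ and $v_2=1$ in (11) gives
$$qQ_H'\le(\max g')\Big(\frac1{g(1)-g(0)}+q^\#\Big). \tag{12}$$

**Step 3.** Let $r$ be infinitely differentiable on $[0,1]$, with $r'>0$ on $(0,1]$ and with $r$ and all its derivatives vanishing at $0$. In Step 2 take $g(v)=(1-s)v+Mr(v)$, and write $\Delta_M$ for the resulting $\Delta_G$. We claim that
$$\|(q\Delta_M/M)'-(qr)'\|\to0\quad\text{as }M\to\infty. \tag{13}$$

Since $(\varepsilon_1+g(U))/M\to r(U)$, we have $Q_H/M\to r$ pointwise, and $\Delta_M/M\to r$ boundedly. Put $a_M=Q_H'/M$. If $v_1<u<v_2$, the numerator on the right of (11) tends to $1$. Shrinking $[v_1,v_2]$ shows that $\limsup a_M(u)\le r'(u)$.

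By (12), $qa_M\le C(1+q^\#)$ for large $M$. So $(a_M-r')_+\to0$ in $L^1$ on each compact subinterval of $(0,1)$. The integral of $a_M-r'$ over such an interval also tends to zero, because $Q_H/M\to r$. Hence $a_M\to r'$ in measure, and domination gives $qa_M\to qr'$ in $L^2$. Now (13) follows from the identity
$$(q\Delta_M/M)'=q'\Delta_M/M+qa_M-1/M .$$

**Step 4.** Define $\kappa>0$ by $\sigma_0\|p'\|=1-4\kappa$. If $\sigma(J)\le\sigma_0$, then (2) gives $\int J\rho\le1-4\kappa$. Therefore
$$\int Jr_+\le-2\kappa\quad\text{or}\quad\int Jr_-\le-2\kappa. \tag{14}$$
We construct one regression function which defeats every such $J$ satisfying the first alternative. The mirror construction handles the second.

Because $\rho$ is bounded, $r_+'\in L^1$ and $qr_+'\in L^2$. Restrict $r_+'$ to a large compact subinterval of $(0,1)$, mollify it, add a small positive multiple of $e^{-1/u}$, and integrate from $0$. This produces functions $r$ of the kind in Step 3 with $\|(qr)'-(qr_+)'\|$ arbitrarily small. By (13), we can fix $r$ so that
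$$\sigma_0\|(q\Delta_M/M)'-(qr_+)'\|\le\kappa$$
for all large $M$. Define
$$\mu(t)=t-s+Mr\Big(\frac{(t-s)_+}{1-s}\Big).$$
This function is infinitely differentiable and has $\mu'\ge1$. By (2) and (14),
$$z(1)=(1-s)\int J\Delta_M\le-(1-s)\kappa M .$$

For $t<s$, the distribution $\Gamma_t$ is uniform on $[t-s,0]$. Then (12) gives $|(q\Delta_{\Gamma_t})'|\le|q'|+2+q^\#$. By (2), $|z(t)|\le C\sigma_0$, where $C$ depends only on $F$. For a sufficiently large $M$, chosen independently of $J$, statement (10) applies with $\gamma=1$. □

### Proof of Theorem 2.3

**Step 1.** Put $\phi=-q'$, $\psi^*=-\hat q'$ and $\rho=\hat q/q$. On the set $\{q=\hat q\}$, the functions $\phi$ and $\psi^*$ agree almost everywhere. On each component of its complement, $\psi^*$ is constant and equals the average of $\phi$. Hence $I^*\le I$ and $\langle\phi,\psi^*\rangle=I^*$.

Define $\Lambda(\psi)=2\langle\phi,\psi\rangle-\|\psi\|^2$, so that $\Lambda(\psi^*)=I^*$. Suppose $\psi$ is twice continuously differentiable with mean zero, $\psi'$ has compact support in $(0,1)$, and $\Lambda(\psi)>0$. Then $\int q\psi'=\langle\phi,\psi\rangle>0$, and $J=q\psi'/\langle\phi,\psi\rangle$ is a weight function with
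$$1/\sigma^2(J)=\langle\phi,\psi\rangle^2/\|\psi\|^2\ge\Lambda(\psi). \tag{15}$$

Make $\psi^*$ constant near $0$ and near $1$, mollify, and center. This gives non-decreasing functions $\psi_j$ of the above kind which converge to $\psi^*$ in $L^2$ and at its continuity points. By (15), the infimum of $\sigma^2(J)$ over non-negative $J$ is at most $1/I^*$. Conversely, $J\ge0$ implies $\int J\rho\ge1$, so (2) gives $\sigma^2(J)\ge1/I^*$.

Theorem 2.2(a) with $p=q$ gives $V(F)\ge1/I$. With $p=\hat q$ it gives $V(F)=1/I^*$ when $q/\hat q$ is unimodal.

**Step 2.** Suppose $q/\hat q$ is not unimodal. Since $\psi^*$ is not constant, it has a point of increase $u_0\in(0,1)$. Either $\rho$ fails to be non-increasing on $(0,u_0]$ or it fails to be non-decreasing on $[u_0,1)$. By reflection, assume the former.

There is then a smooth $L\ge0$ with compact support in $(0,u_0)$ and $\int\rho L'<0$. Let $e$ have mean zero and derivative $L'/q$. Integration by parts gives
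$$\langle\phi-\psi^*,e\rangle=-\int(\hat q-q)e'=-\int\rho L'>0.$$
Consequently
$$\Lambda(\psi^*+te)>I^*\quad\text{for all small }t>0. \tag{16}$$

**Step 3.** We show that $q\psi_j'+tL'$ satisfies (3) for a fixed small $t$ and all large $j$.

Choose continuity points $v<u_0<v'$ of $\psi^*$ such that $L$ is supported in $(0,v)$. There is a $\beta>0$ with $\int_v^{v'}q\psi_j'\ge\beta$ for all large $j$. For one-signed $G$, let $\delta$ be the minimum of $\Delta_G$ on $[v,v']$. Then
$$\int q\psi_j'\Delta_G\ge\beta\delta .$$

Apply Lemma 2.4 on an interval containing $[v,v']$ and the support of $L$. If $G$ is carried by $[0,\infty)$, or if $C\delta<1$, then $\Delta_G\le C\delta$ on the support of $L$. In the remaining case $\Delta_G=Q-Q_{F*G}$ and $C\delta\ge1$, so
$$\int L'\Delta_G=\int L\,dQ_{F*G}-\int L\,dQ\ge-C\delta\int L\,dQ .$$
In every case $\int L'\Delta_G\ge-C'\delta$, with $C'$ independent of $G$.

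Fix $0<t\le\beta/C'$ satisfying (16). For large $j$, the weight function associated with $\psi_j+te$ is internal, and $\Lambda(\psi_j+te)>I^*$. By (15), $V(F)<1/I^*$. □

## 5. Remarks

For non-negative $J$, Theorem 2.1(a) is essentially Corollary 3 of Leurgans (1979). The division of its proof into local weak convergence and a hitting time bound is also hers. She uses non-negativity for the hitting time bound, and inequality (6) takes its place here. The expansion (9) is the usual differential for L-statistics (Boos (1979)), and the passage from slopes to minima is the switching relation of Groeneboom (1985).

Condition 1 is a population form of the Cauchy mean value property used by Robertson and Wright (1975), restricted to translates of one distribution. Leurgans (1981) shows that few linear functions of order statistics have that property in finite samples. Corollary 1 is related to the role of non-negative weights in the theory of location measures of Bickel and Lehmann (1975). Álvarez and Yohai (2011) study isotonic M-estimators, which offer a different route to robustness.

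The quantity $I^*$, its construction from $\hat q$, and the value $0.878$ of $I^*/I$ for Cauchy errors are taken from Feng, Kao, Xu and Samworth (2024). The assertion about non-negative weights in Theorem 2.3 is their Theorem 2, transferred from monotone score functions to weight functions. Their bound assumes that the score function is monotone. No such assumption is made here. For Student errors the same bound is forced by consistency alone, while Corollaries 3 and 4 give consistent estimators which beat it for other errors.

The obstruction in Theorem 2.2 is global. By (5), any fixed weight function satisfies Condition 1 for all $G$ carried by sufficiently short intervals. The proof of Theorem 2.1(a) therefore applies to that weight function whenever $\mu(1)-\mu(0)$ is small enough. Efficiency near one can accordingly be recovered by confining the estimator to a small window about $s$, at the cost of choosing the window.

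The bounds concern the estimators of section 2 with a fixed, smooth, trimmed weight function. They are not minimax bounds over all estimators. When $q/\hat q$ is not unimodal, Theorems 2.2 and 2.3 bound $V(F)$ on both sides, but its exact value has been found here only in the case of Corollary 3(b).

## REFERENCES

Álvarez, E. E. and Yohai, V. J. (2011), "M-estimators for isotonic regression," arXiv:1105.5065.

Bickel, P. J. and Lehmann, E. L. (1975), "Descriptive statistics for nonparametric models II. Location," Ann. Statist. 3: 1045–1069.

Boos, D. D. (1979), "A differential for L-statistics," Ann. Statist. 7: 955–959.

Chernoff, H., Gastwirth, J. L. and Johns, M. V. (1967), "Asymptotic distribution of linear combinations of functions of order statistics with applications to estimation," Ann. Math. Statist. 38: 52–72.

Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024), "Optimal convex M-estimation via score matching," arXiv:2403.16688.

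Groeneboom, P. (1985), "Estimating a monotone density," in Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer, Vol. II, Wadsworth: 539–555.

Leurgans, S. (1979), "Asymptotic distributions of slope of greatest convex minorant estimators," Technical Summary Report 1946, Mathematics Research Center, University of Wisconsin–Madison.

Leurgans, S. (1981), "The Cauchy mean value property and linear functions of order statistics," Ann. Statist. 9: 905–908.

Leurgans, S. (1982), "Asymptotic distributions of slope-of-greatest-convex-minorant estimators," Ann. Statist. 10: 287–296.

Robertson, T. and Wright, F. T. (1975), "Consistency in generalized isotonic regression," Ann. Statist. 3: 350–362.
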